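# Free Support Vectors of ν-Support Vector Machines: Shrinking Gaussian Kernels and a Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract** The parameter of the ν-support vector machine (ν-SVM) is meant to fix the fractions of support vectors and margin errors. We study this property for a Gaussian kernel whose width $\sigma$ tends to zero. The $l$ training points are independent, with continuous class densities on a cube of fixed dimension $d$, and $\nu$ lies strictly between twice the Bayes risk and its feasibility limit. We prove that the two fractions tend to $\nu$ in probability if and only if $l\sigma^d\to\infty$. The convergence can be extremely slow. For $\sigma\asymp l^{-\beta}$ with $3/(4d)\le\beta<1/d$, the gap between the fractions is $(\log l)^{-1+o(1)}$, whatever the value of $\beta$. For every $0<\beta<1/d$, the number of free support vectors is at least of order $\min(\sigma^{-4d/3},l/\log l)$, far more than the $\sigma^{-d}$ kernel windows which cover the data. The same results hold for the one-class SVM. When $l\sigma^d\to\infty$, we also find the limiting distribution of its false alarms and show that its rejection region converges to no fixed set.

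## 1 Introduction

Given training vectors $x_i\in\mathbb R^d$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, consider

$$
(D)\qquad
\begin{aligned}
\min\ &\frac12\sum_{i,j}a_ia_jy_iy_j\,e^{-|x_i-x_j|^2/(2\sigma^2)}\\
&\sum_{i:\,y_i=y}a_i=\nu_y l\ \text{ for each class }y,\qquad 0\le a_i\le1 .
\end{aligned}
$$

With $\nu_+=\nu_-=\nu/2$, this is the dual of the ν-SVM of Schölkopf et al. (2000), in the scaled form solved by Chang and Lin (2001, Section 5). With the single class $y=1$ and $\nu_+=\nu$, it is the one-class SVM (Schölkopf et al. 2001). If (D) is feasible and the $x_i$ are distinct, its solution is unique.

Let $K_\sigma$ be the $N(0,\sigma^2I)$ density and put $w(x)=l^{-1}\sum_i a_iy_iK_\sigma(x-x_i)$. The KKT condition provides thresholds $r_y$ such that

$$
y_iw(x_i)>r_{y_i}\Rightarrow a_i=0,\qquad y_iw(x_i)<r_{y_i}\Rightarrow a_i=1. \tag{1.1}
$$

Any such thresholds may be used below. A point is a support vector if $a_i>0$, a free support vector if $0<a_i<1$, and a margin error if $y_iw(x_i)<r_{y_i}$. Their numbers satisfy

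$$
\#\mathrm{ME}\le\nu l\le\#\mathrm{SV},\qquad \#\mathrm{FSV}\le\#\mathrm{SV}-\#\mathrm{ME}\le Z, \tag{1.2}
$$

where $Z$ counts the points with $y_iw(x_i)=r_{y_i}$.

The appeal of $\nu$ rests on the first two inequalities being nearly tight. Free support vectors also matter for training: Chang and Lin (2001) tabulate their number and use it to explain when the decomposition method is slow. Our question is how large this number is.

Schölkopf et al. (2000, 2001) give an asymptotic argument for a fixed analytic kernel. Steinwart (2003) relates the choice of $\nu$ to twice the Bayes risk, and Steinwart (2004) finds the limiting fraction of support vectors of C-SVM, again for a fixed kernel. Learning rates, on the other hand, are usually obtained with a shrinking width (Steinwart and Scovel 2007).

For a shrinking width, Vert and Vert (2006) showed that a regularized one-class SVM converges to a truncated density. This limit is constant on a set of positive probability, and the constant is the threshold itself. On that set the limit says nothing about the sign of $w-r$, which determines both the support vectors and the one-class decisions. Thomas et al. (2015) therefore recalibrate the threshold on separate data. In kernel quantile regression, a density of the response can be used to bound the number of interpolated points (Gibbs et al. 2025), but (D) has no continuous response. We know of no earlier rate for the gap in (1.2) when the width shrinks.

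The following assumption is in force throughout.

**Assumption 1** *The pairs $(x_i,y_i)$ are independent, with $P(x_i\in S,y_i=y)=\int_Sp_y$. Each $p_y$ is continuous on $[0,1]^d$ and zero outside, and $d$ is fixed. With the Bayes risk $R^*=\int\min(p_+,p_-)$, each class satisfies $R^*<\nu_y<\int p_y$. The width $\sigma=\sigma_l$ tends to zero.*

For one class we have $p_-=0$, and the condition reads $0<\nu<1$. All proofs allow $\nu$ to depend on $l$, provided it converges to an admissible value. We write

$$n=l\sigma^d .$$

The letters $c$ and $A$ denote positive constants which may change between lines and do not depend on $l$. The symbols $\lesssim$ and $\asymp$ hide such constants.

Section 2 identifies the limits of $w$ and $r_y$. Section 3 shows that small empty regions of the sample prevent $w$ from being too flat, which bounds $Z$ from above. Section 4 shows that optimality still makes $w$ exponentially flat, and that this requires many free variables. The main result is Theorem 4 in Section 5, followed by its consequences for the one-class SVM. Section 6 states what remains open.

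## 2 The Relation Between ν and C for Narrow Kernels

Put $q=p_+-p_-$. By Assumption 1 there is a unique $t_y\in(0,\max yq)$ such that

$$
f_y=\min(p_+,p_-)+\min\big(\max(yq,0),t_y\big)
$$

has integral $\nu_y$. Let $w_0=\sum_yyf_y$. Then $yw_0\le t_y$, with equality on $U_y=\{yq>t_y\}$. Wherever $yw_0<t_y$, we have $f_y=p_y$.

Define $\mu_y=l^{-1}\sum_{y_i=y}a_i\delta_{x_i}$ and $\mu=\sum_yy\mu_y$. With $G_\sigma=K_{\sigma/\sqrt2}$, let $u_y=G_\sigma*\mu_y$ and $u=G_\sigma*\mu$. Then $w=G_\sigma*u$, and (D) minimizes $\|u\|_2^2$. The next theorem adapts the limit of Vert and Vert (2006) to (D).

**Theorem 1** *If $n\to\infty$, then $r_y\to t_y$ in probability, and $\mu(S)\to\int_Sw_0$ in probability for each Borel set $S\subset[0,1]^d$.*

**Proof.** All limits are in probability. Let $\hat p_y=l^{-1}\sum_{y_i=y}G_\sigma(\cdot-x_i)$. Its integrated variance is $O(1/n)$, so $\hat p_y\to p_y$ in $L^2$. Its mass outside $[-1,2]^d$ tends to zero, so it also converges in $L^1$.

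The weights $a_i^0=f_{y_i}(x_i)/p_{y_i}(x_i)$ have class sums $(\nu_y+o(1))l$. Within each class they become feasible after taking a convex combination with the constant $0$ or $1$, the latter having coefficient $o(1)$. The same variance bound then gives $\|u\|_2^2\le\|w_0\|_2^2+o(1)$. Since $u_y\le\hat p_y$,

$$
\langle w_0,u-w_0\rangle=\sum_y\int(yw_0-t_y)(u_y-f_y)+o(1)\ge-A\sum_y\|\hat p_y-p_y\|_1+o(1).
$$

Together these imply $u\to w_0$ in $L^2$. Hence

$$
\frac1l\sum_i|w-w_0|(x_i)\le\|u-w_0\|_2\Big\|\sum_y\hat p_y\Big\|_2+\frac1l\sum_i|G_\sigma*w_0-w_0|(x_i)\to0, \tag{2.1}
$$

because the last term has mean tending to zero. Likewise $|\mu(S)-\int_Su|\le l^{-1}\sum_i|1_S-G_\sigma*1_S|(x_i)\to0$, which proves the second claim.

At least $cl$ points of class $y$ have $a_i<1$, and they satisfy $r_y\le yw(x_i)$. Thus (2.1) gives $r_y\le t_y+o(1)$. Since $y\mu(U_y)\to t_y\operatorname{vol}(U_y)>0$, at least $cl$ points of class $y$ in $U_y$ have $a_i>0$. They satisfy $r_y\ge yw(x_i)$, so (2.1) gives $r_y\ge t_y-o(1)$. □

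In the two-class case, the margin of the unscaled problem is $\rho=(2\pi)^{d/2}\sigma^d(r_++r_-)/2$, and the equivalent C-SVM has $C=1/(\rho l)$ (Chang and Lin 2001, Sections 2 and 4). For $n\to\infty$, the curve relating the two parameters therefore has the explicit limit

$$
Cl\sigma^d\to\frac{2}{(2\pi)^{d/2}(t_++t_-)} .
$$

## 3 An Upper Bound on the Number of Free Support Vectors

In Sections 3 and 4 we measure lengths in units of $\sigma$. The data then lie in $[0,1/\sigma]^d$, and a set of volume $v$ contains on average at most $Anv$ points. We now have

$$
\mu=\frac1n\sum_ia_iy_i\delta_{x_i},\qquad w=K*\mu,\qquad K=K_1,\qquad |\mu|(\mathbb R^d)\le\sigma^{-d}.
$$

For $r_y>0$, the points of class $y$ counted by $Z$ are zeros of

$$
g_y=yw/r_y-1=K*(y\mu/r_y-dx).
$$

This function is entire, and

$$
|g_y(\zeta)|\le1+r_y^{-1}e^{|\operatorname{Im}\zeta|^2/2}(K*|\mu|)(\operatorname{Re}\zeta),\qquad\zeta\in\mathbb C^d. \tag{3.1}
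$$

We write $B(z,R)$ for a closed ball and $Q(z,h)$ for the half-open cube with center $z$ and side $h$. Call $b$ *band-limited* if $b(x)=\int\hat b(\xi)e^{i\xi\cdot x}d\xi$, with $\hat b$ smooth and supported in the unit ball. Fix an even band-limited $b_0\ge0$ with $b_0(0)=1$.

The first lemma recovers fine details of a measure from its Gaussian smoothing.

**Lemma 1** *Let $b$ be band-limited, $k\ge1$, and $\psi(x)=b(k(x-z))e^{-|x-z|^2/4}$. Every signed measure $\tau$ of polynomial growth satisfies*

$$
\Big|\int\psi\,d\tau\Big|\le2^{d/2}\|\hat b\|_1\,e^{k^2}\int|K*\tau|(x)\,e^{-|x-z|^2/2}dx .
$$

**Proof.** Take $z=0$. A Gaussian integral gives

$$e^{-|x|^2/4+ik\xi\cdot x}=2^{d/2}e^{k^2|\xi|^2}\,K*\big(e^{-|x|^2/2+2ik\xi\cdot x}\big).$$

Integrate against $\tau$ and $\hat b$, and use the symmetry of $K$. □

Next we show that a hole in $\mu$ leaves a trace in $g_y$.

**Lemma 2** *Given $M,r_0>0$, there are $\kappa\ge1$ and $h_0\in(0,1)$ with the following property. Suppose $h\le h_0$, $r_y\ge r_0$, and*

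$$
|\mu|(Q(x,h))\le Mh^d(1+|x-z|)\ \text{ for all }x,\qquad|\mu|(Q(z,h))\le\kappa^{-d-1}h^d .
$$

*Then, with $k=\kappa/h$, some $x\in B(z,2k)$ has $|g_y(x)|>e^{-2k^2}$.*

**Proof.** Take $z=0$ and $b=b_0$ in Lemma 1. We have $\int\psi\,dx\ge ck^{-d}$. Summing over the cubes $Q(hj,h)$, $j\in\mathbb Z^d$, gives

$$
\int\psi\,d|\mu|\lesssim\kappa^{-d-1}h^d+Mh^d\sum_{j\ne0}(1+|j|)(\kappa|j|)^{-d-2}\lesssim k^{-d}/\kappa .
$$

For large $\kappa$, Lemma 1 with $\tau=y\mu/r_y-dx$ thus yields $\int|g_y|e^{-|x|^2/2}dx\ge ck^{-d}e^{-k^2}$. Also $|g_y(x)|\lesssim1+|x|$. If the conclusion failed, the integral would be at most $Ak^de^{-2k^2}$, which is impossible for small $h_0$. □

A random sample has holes which are a logarithmic factor larger than its typical spacing. Put $h_1=c_1(\log n/n)^{1/d}$, with $c_1$ a small constant.

**Lemma 3** *For each $s>0$ there is an $M$ such that, for large $n$ and each $z$, the following hold with probability at least $1-n^{-s}$.*

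1. *Some cube $Q(z',h_1)$ with $|z'-z|\le1$ contains no training point.*
2. *Every cube $Q(x,h)$ with $h_1\le h\le1$ contains at most $Mnh^d(1+|x-z|)$ training points.*

**Proof.** The ball $B(z,1)$ contains $ch_1^{-d}$ disjoint cubes of side $h_1$. For small $c_1$, each is empty with probability at least $(1-A\sigma^dh_1^d)^l\ge n^{-1/2}$. Multinomial counts are negatively associated (Dubhashi and Ranjan 1998). Hence all these cubes are occupied with probability at most $\exp(-c\sqrt n/\log n)$.

A cube of side $h_1$ has mean count $O(\log n)$. For large $M'$, Chernoff's bound shows that the count in $Q(x,h_1)$ exceeds $T=M'(1+|x-z|)\log n$ with probability at most $2^{-T}$. Sum over $x\in h_1\mathbb Z^d$ and take $M'$ large. Any cube of side $h\in[h_1,1]$ is covered by $O((h/h_1)^d)$ of these lattice cubes. □

Once $g_y$ is not too small, its sign is described by a polynomial outside a small set.

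**Lemma 4** *Fix $\gamma\ge1$. Let $m\ge1$ and $B=B(z,\gamma\sqrt m)$. Let $g$ be entire and real on $\mathbb R^d$, with*

$$|g(\zeta)|\le e^{\gamma m+|\zeta-z|^2},\qquad \max_B|g|\ge e^{-\gamma m}.$$

*For each $\lambda\ge1$ there is a real polynomial $P$ of degree at most $A\lambda m$ such that*

$$
|P-e^{\lambda m}g|\le1\text{ on }B,\qquad\operatorname{vol}\{x\in B:|P(x)|\le1\}\le Ae^{-c\lambda}m^{d/2}.
$$

*In particular, at points of $B$ where $|P|>1$, the function $g$ is nonzero and has the sign of $P$.*

**Proof.** For $x\in B$, the function $\zeta\mapsto g(z+\zeta(x-z))$ is bounded by $e^{Am}$ on the disc $|\zeta|\le e$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $e^{Am-j}$ on $B$. A Taylor polynomial of $e^{\lambda m}g$ therefore gives the first claim. On $B$ it also gives $\{|P|\le1\}\subset\{|g|\le2e^{-\lambda m}\}$.

We use Cartan's estimate (Levin 1964, Chapter I, Theorem 11). If $f$ is holomorphic on $|\zeta|\le2eR$, $f(0)=1$, and $0<\eta\le1$, then

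$$\log|f(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta'|\le2eR}|f(\zeta')|$$

on $|\zeta|\le R$, outside discs whose radii sum to at most $4\eta R$.

Let $x_0$ maximize $|g|$ on $B$. Apply the estimate to $g/g(x_0)$ on each line through $x_0$, with $R=2\gamma\sqrt m$ and $\eta=Ae^{-c\lambda}$. (If $\eta>1$ there is nothing to prove.) For suitable constants it gives $|g|>2e^{-\lambda m}$ outside a set of length $8\eta R$. Integration in polar coordinates completes the proof. □

**Lemma 5** *Fix a ball $B$, a degree $D\ge1$, and $v,s>0$. With probability at least $1-e^{-s}$, every set $\{x\in B:|P(x)|\le1\}$ with $\deg P\le D$ and volume at most $v$ contains at most*

$$
A\Big(nv+D^d\log\big(e+n\operatorname{vol}(B)/D^d\big)+s\Big)
$$

*training points. The expected maximum count obeys the same bound without $s$.*

**Proof.** Let $\mathcal N$ be the number of traces of these sets on $2l$ independent points. The relative Vapnik–Chervonenkis inequality (Vapnik 1998; see Cortes et al. 2019 for this direction) gives the following. With probability at least $1-4E[\mathcal N]e^{-T/4}$, the count $N_S$ of every such set satisfies $N_S-EN_S\le\sqrt{TN_S}$. This implies $N_S\le2EN_S+T$.

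The polynomials form a space of dimension $V\lesssim D^d$. If $N$ of the $2l$ points lie in $B$, Sauer's lemma bounds the number of traces of the pair $(\{P>1\},\{P<-1\})$ by

$$
\Big(\sum_{j\le V}\binom Nj\Big)^2\le\theta^{-2V}(1+\theta)^{2N},\qquad0<\theta\le1. \tag{3.2}
$$

Since $N$ is binomial, $E\mathcal N\le\theta^{-2V}e^{3\theta EN}$. Take $\theta=\min(1,V/EN)$ and $T=4\log(4E\mathcal N)+4s$. Integrating over $s$ gives the expectation. □

**Theorem 2** *Suppose $n\to\infty$, and fix $r_0>0$. Let $\mathcal R$ be the event that (D) is feasible and $\min_yr_y\ge r_0$. Then*

$$
E[Z\,1_{\mathcal R}]\lesssim\min\Big(\frac{l\,(\log\log n)^{d+1}}{\log n},\ \sigma^{-2d}(\log l)^{d+1}\Big).
$$

**Proof.** We count the training points at which a given $g_y$ vanishes.

At distance $1/\sigma$ from the data cube, $|w|\le\sigma^{-d}e^{-1/(2\sigma^2)}$, so $|g_y|\ge1/2$. By (3.1), Lemma 4 applies with $m=\sigma^{-2}$ to a ball containing all the data. For any $\lambda\ge1$, Lemma 5 gives

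$$
E[Z1_{\mathcal R}]\lesssim le^{-c\lambda}+\lambda^d\sigma^{-2d}\log\big(e+l\sigma^{2d}\big). \tag{3.3}
$$

Taking $\lambda=A\log l$ proves the second bound.

For the first bound take $\lambda=A\log\log n$. Let $M$ come from Lemma 3 with $s=2$, and let $\kappa$ come from Lemma 2 with $2M$. Put $k=\kappa/h_1$, so that $k^d\asymp n/\log n$.

If $k\ge1/\sigma$, then $\sigma^{-2d}\lesssim l/\log n$. Since $x\log(e+l/x)$ increases in $x$, (3.3) already gives the result.

If $k<1/\sigma$, cover the data cube by $O((\sigma k)^{-d})$ balls $B(z,3k)$. On the event of Lemma 3 for $z$, Lemma 2 gives a point of this ball with $|g_y|>e^{-2k^2}$. By (3.1) and the bound on counts, Lemma 4 applies with $m=k^2$ and $\gamma=3$. By Lemma 5, the expected contribution of the ball on this event is

$$
\lesssim nk^de^{-c\lambda}+\lambda^dk^{2d}\log(e+n/k^d)\lesssim nk^d\,\frac{(\log\log n)^{d+1}}{\log n}.
$$

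The complementary event has probability at most $n^{-2}$ and contributes $O(k^d)$ by the Cauchy–Schwarz inequality. Summing over the balls completes the proof. □

## 4 A Lower Bound on the Number of Free Support Vectors

In this section $\sigma\asymp l^{-\beta}$ with $0<\beta<1/d$. Thus both $1/\sigma$ and $n$ grow as powers of $l$. We write $g=g_+$, $r=r_+$ and $t=t_+$.

The KKT condition puts weight where $w$ is low and removes it where $w$ is high. A positive definite kernel, however, correlates a measure positively with its smoothing. The next lemma shows that these two facts can hold together on a large ball only if the smoothing is tiny at its center. The use of an exponential weight follows Agmon (1982).

**Lemma 6** *Let $\tau$ be a signed measure with $|\tau|(Q(x,1))\le M$ for all $x$, where $M\ge1$, and let $v=K*\tau$. Let $m\ge1$ be an integer. If $v\tau\le e^{-m}|\tau|$ as measures on $B(z,m^{3/2})$, then*

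$$|v(z)|\le AMe^{-cm},$$

*where $A$ and $c$ depend only on $d$.*

**Proof.** Take $z=0$. Let $G(x)=\pi^{-d/2}e^{-|x|^2}$ and $u=G*\tau$, so that $v=G*u$. Put

$$\chi(x)=\prod_{i=1}^d\operatorname{sech}(\omega x_i),\qquad \omega=\theta/\sqrt m,$$

where $\theta\le1$ is a small constant chosen below. For real $s$ and complex $|\zeta|\le1/2$, we have $|\operatorname{sech}(s+\zeta)|\le3\operatorname{sech}s$. Hence, for multi-indices $\alpha$,

$$
|\partial^\alpha\chi|\le3^d\alpha!\,(2\omega)^{|\alpha|}\chi. \tag{4.1}
$$

Direct differentiation also gives $|\partial_i\chi|\le\omega\chi$.

Let $\|\cdot\|$ be the norm of $L^2(\chi\,dx)$. Put $N=M\|1\|$ and $D_j=\max_{|\alpha|=j}\|\partial^\alpha u\|$. By the Cauchy–Schwarz inequality, $|v(0)|\le AD_0$. Since $N\lesssim Mm^{d/4}$, we may assume $D_0>Ne^{-m}$.

We first bound the derivatives of $u$. Cauchy's estimate and $|u(\zeta)|\le AMe^{|\operatorname{Im}\zeta|^2}$ give $D_m\le N(A_1\sqrt m)^m$, with $A_1\ge1$. Integration by parts gives

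$$
D_j^2\le D_{j-1}(D_{j+1}+\omega D_j).
$$

Thus the ratio $D_j/D_{j-1}$ decreases by at most $\omega$ when $j$ increases by one. With $\Lambda=6A_1\sqrt m$, we claim

$$
D_j\le\Lambda^jD_0,\qquad j\le m. \tag{4.2}
$$

At a first index violating (4.2), the ratio would exceed $\Lambda$. It would stay above $\Lambda-\omega m\ge\Lambda/2$ up to index $m$. Then $D_m\ge(\Lambda/2)^mD_0>N(A_1\sqrt m)^m$, a contradiction.

Next let $u_\alpha(x)=\int(x'-x)^\alpha G(x'-x)\,d\tau(x')$. This is the derivative $\partial_\xi^\alpha$ at $\xi=0$ of $e^{|\xi|^2/4}u(x+\xi/2)$. Derivatives of $e^{|\xi|^2/4}$ of order $j\le m$ at zero are at most $m^{j/2}$. Leibniz's rule and (4.2) give

$$
\|u_\alpha\|\le(\sqrt m+\Lambda/2)^{|\alpha|}D_0\le\Lambda^{|\alpha|}D_0,\qquad|\alpha|\le m .
$$

Expanding $\chi(x')$ about $x$ and using (4.1), we obtain

$$
G*(\chi\tau)=\chi u+\sum_{1\le|\alpha|<m}\frac{\partial^\alpha\chi}{\alpha!}u_\alpha+\mathrm{Rem},\qquad|\mathrm{Rem}|\le M(A_2\theta)^m\chi .
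$$

For the remainder we used $\chi(x+\xi)\le e^{\omega|\xi|_1}\chi(x)$ and $|\xi|^me^{-|\xi|^2/2}\le m^{m/2}$. Multiply by $u$ and integrate. Since $N<e^mD_0$,

$$
\int\chi v\,d\tau\ge D_0^2\Big(1-3^d\sum_{j\ge1}(12dA_1\theta)^j-(eA_2\theta)^m\Big)\ge\tfrac12D_0^2
$$

when $\theta$ is small.

On the other hand, $|v|\le AM$, $\chi\le2^de^{-\omega|x|}$, and $\omega m^{3/2}=\theta m$. Splitting the integral at the boundary of the ball, the hypothesis gives

$$
\int\chi v\,d\tau\le AM^2\omega^{-d}\big(e^{-m}+e^{-\theta m/2}\big).
$$

Therefore $D_0\le AMe^{-cm}$. □

To apply the lemma, we compare the solution with weights whose smoothing is almost exactly $r$. They are built by an iteration of the kind used for irregular sampling (Feichtinger and Gröchenig 1992).

**Lemma 7** *There are a deterministic cube $\Omega'$ of side $\asymp1/\sigma$ and an integer*

$$
m_0\asymp\min\big(\sigma^{-2/3},(n/\log l)^{2/d}\big)
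$$

*such that, with probability tending to one, $|g|\le e^{-m_0}$ on $\Omega'$.*

**Proof.** By continuity, there are $c_0\in(0,t/2)$ and a cube $\Omega$ of side $\asymp1/\sigma$ on which $q(\sigma x)\ge t+3c_0$. Tile $\Omega$ by cells of side $\delta$, where $n\delta^d$ is a large multiple of $\log l$, up to a bounded factor. Let $N_\pm$ be the class counts in a cell. By Bernstein's inequality and Theorem 1, with probability tending to one every cell has

$$
N_+-N_-\ge(t+2c_0)n\delta^d,\qquad N_++N_-\le An\delta^d,
$$

while $|r-t|\le c_0$ and all $r_y>0$. We work on this event.

For continuous $f$ with $\|f\|_\infty\le c_0$, define weights for the points in $\Omega$ as follows. Negative points get $a_i^f=1$. Positive points in a cell get

$$
a_i^f=\frac1{N_+}\Big(N_-+n\int_{\rm cell}(r+f)\Big)\in[0,1].
$$

The measure

$$e_f=\frac1n\sum_{x_i\in\Omega}a_i^fy_i\delta_{x_i}-(r+f)1_\Omega\,dx$$

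has mass zero and variation $O(\delta^d)$ on each cell. The variation of $e_f-e_{f'}$ on a cell is at most $2\delta^d\|f-f'\|_\infty$.

Let $S$ be a real Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on the unit ball. Put $S_k(x)=k^dS(kx)$. If a measure $e$ on $\Omega$ has mass zero and variation at most $\eta\delta^d$ on each cell, the mean value theorem gives $\|S_k*e\|_\infty\le Ak\delta\eta$ for $k\delta\le1$.

Take $k=c/\delta$ with $c$ small. Then $f\mapsto-S_k*e_f$ is a contraction of the set $\|f\|_\infty\le c_0$ into itself. For its fixed point define

$$
\mu^0=e_f+(r+f)\,dx=r\,dx+e_f-S_k*e_f .
$$

The Fourier transform of $e_f-S_k*e_f$ vanishes on $B(0,k)$ and is bounded by $A\sigma^{-d}$. Hence

$$
\|K*\mu^0-r\|_\infty\le A\sigma^{-d}e^{-k^2/4}. \tag{4.3}
$$

Put $\tau=\mu-\mu^0$. On $\Omega$ it consists of the atoms $y_i(a_i-a_i^f)/n$, and we claim $(w-r)\tau\le0$ there. At a positive point this follows from (1.1). At a negative point the atom is $(1-a_i)/n\ge0$, and if it is nonzero then $w(x_i)\le-r_-<r$.

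By (4.3), Lemma 6 applies at each point of the concentric cube $\Omega'$ of half the side, with $M=A\sigma^{-d}$ and $m=\lfloor c\min(\sigma^{-2/3},k^2)\rfloor$. As $m$ is at least a positive power of $l$, the factors $\sigma^{-d}$ are absorbed by reducing the constant in the exponent. □

Weights close to zero or one cannot produce this much cancellation on random points. We prove this by a first moment argument, in the spirit of lower bounds for random partitioning (Karmarkar et al. 1986). Lemma 4 keeps the number of candidate weight vectors small.

Say that $g$ is *$m$-flat at $z$* if $|g|\le e^{-m}$ on $B(z,6\sqrt m)$, and let $m(z)$ be the largest such integer $m$. Let $\mathcal Z$ be the set of integer points in the cube concentric with $\Omega'$ and of half its side. Define

$$
F_0=\min\Big(\sigma^{-4d/3},\frac l{\log l}\Big)\asymp\sigma^{-d}m_0^{d/2},\qquad\varepsilon_0=\exp\Big(-A_0\big(\log(l/F_0)\big)^{d+1}\Big).
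$$

**Lemma 8** *If $A_0$ is large enough, the following holds with probability tending to one. For every $z\in\mathcal Z$, we have $m(z)\ge m_0$, and the ball $B(z,6\sqrt{m(z)})$ contains at least $c\,m(z)^d$ points with $\varepsilon_0<a_i<1-\varepsilon_0$.*

**Proof.** Apply Lemma 3, with large $s$, at all integer points of the data cube. Together with Theorem 1 and Lemma 7, this lets us assume the following:

- $t_y/2\le r_y\le2t_y$ for each class.
- Every cube of side $h\in[h_1,1]$ contains at most $Mnh^d$ points.
- Every $z\in\mathcal Z$ has $m(z)\ge m_0$ and is within distance one of the center of an empty cube of side $h_1$.

Let $\kappa$ be given by Lemma 2. That lemma shows $m(z)<2(\kappa/h_1)^2$. There are thus only polynomially many possible pairs $(z,m(z))$.

Fix such a pair $(z,m)$ and put

$$
B=B(z,6\sqrt m),\quad k=\sqrt{m/2},\quad h=\kappa/k,\quad\Gamma=n/k^d,\quad\varepsilon=e^{-A_*(\log\Gamma)^{d+1}} .
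$$

The constant $A_*$ will be chosen last. We have $h>h_1$, $h\to0$, and $\log n\lesssim\Gamma\lesssim l/F_0$. In particular $\varepsilon\to0$, and $\varepsilon\ge\varepsilon_0$ when $A_0$ is large.

Inside $B(z,\sqrt m)$, fix $2J$ cubes of side $h$ whose centers lie on a grid of spacing $\kappa'/k$. Here $\kappa'$ is a large constant and $J\asymp m^d$. Subdivide each cube into a bounded number of cells of diameter at most $c/k$, with $c$ small.

Suppose that $m(z)=m$ and that at most $J/2$ points of $B$ have $\varepsilon<a_i<1-\varepsilon$. We bound the probability of this event in four steps.

*Step 1: rounding.* Each of the $2J$ cubes contains a point with $a_i>\varepsilon$. Otherwise its $|\mu|$-mass would be at most $\varepsilon Mh^d$, and Lemma 2 would contradict $m$-flatness. We can therefore *mark* $J$ points, in different cubes, with $a_i\ge1-\varepsilon$.

Round the weights in $B$ to values $\tilde a_i$. A weight within $\varepsilon$ of $0$ or $1$ is rounded to that number. Any other weight is rounded down to a multiple of $\varepsilon$. Marked points get $\tilde a_i=1$.

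For $x_0\in B(z,\sqrt m)$ and a unit vector $\xi$, consider

$$
\psi(x)=k\,\xi\cdot(x-x_0)\,b_0(k(x-x_0))\,e^{-|x-x_0|^2/4}.
$$

This function is odd about $x_0$, so $\int\psi\,dx=0$. Lemma 1, flatness, and the global bound $|g|\lesssim l$ give $|\sum_ia_iy_i\psi(x_i)|\lesssim le^{-m/2}$. Points outside $B$ contribute $O(le^{-6m})$. The bound on counts gives $\sum_i|\psi(x_i)|\lesssim\Gamma$. Since $m$ is at least a power of $l$, we have $le^{-m/2}\le\varepsilon$. Therefore

$$
\Big|\sum_{x_i\in B}\tilde a_iy_i\psi(x_i)\Big|\le A\Gamma\varepsilon\qquad\text{for all }x_0,\xi. \tag{4.4}
$$

*Step 2: counting rounded vectors.* Since $g$ is not $(m+1)$-flat at $z$, Lemma 4 applies with $\gamma=7$. Take $\lambda=A\log\Gamma$. We obtain a polynomial $P$ of degree $O(m\log\Gamma)$ whose exceptional set $\{|P|\le1\}$ has volume at most $m^d/n$ in $B$. By Lemma 5, outside an event of probability $e^{-m}$, this set contains at most $AJ(\log\Gamma)^{d+1}$ points.

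By flatness and (1.1), all negative points in $B$ have weight one. Positive points have weight zero where $P>1$ and weight one where $P<-1$. Hence the rounded weights of the unmarked points are specified by three choices:

- the traces of $\{P>1\}$ and $\{P<-1\}$ on the $O(\Gamma J)$ unmarked points in $B$;
- for each exceptional point, whether its weight is near zero, near one, or neither;
- at most $J/2$ multiples of $\varepsilon$.

By (3.2), they belong to a family of at most

$$
e^{AJ(\log\Gamma)^{d+1}}\varepsilon^{-J/2} \tag{4.5}
$$

vectors. This family is determined by the unmarked data alone.

*Step 3: the marked points have little freedom.* Fix the unmarked data, their rounded weights, and the labels and cells of the marked points. Let $(x_j)$ and $(x'_j)$ be two placements of the marked points which both satisfy (4.4). Let $\delta=\max_j|x'_j-x_j|>0$ be attained at $j=1$. Choose $x_0=x_1$ and $\xi=(x'_1-x_1)/\delta$.

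Because $k\delta\le c$, we have $\psi(x_1')-\psi(x_1)\ge k\delta/2$. Also $|\nabla\psi(x)|\lesssim k(k|x-x_0|)^{-d-1}$, so for large $\kappa'$,

$$
\sum_{j\ne1}|\psi(x_j')-\psi(x_j)|\le Ak\delta(\kappa')^{-d-1}\le k\delta/4 .
$$

Subtracting the two instances of (4.4) gives $\delta\le A\Gamma\varepsilon/k$. The admissible placements therefore have volume at most $(A\Gamma\varepsilon/k)^{dJ}$.

*Step 4: the union bound.* There are at most $A^J$ choices of cells and labels, and at most $l^J$ choices of marked indices. Given the other data, the marked points are independent with densities at most $A\sigma^d$. By (4.5) and Step 3, the probability in question is at most

$$
(An)^J\Big(\frac{A\Gamma\varepsilon}k\Big)^{dJ}e^{AJ(\log\Gamma)^{d+1}}\varepsilon^{-J/2}\le\Big(A\Gamma^{d+1}e^{A(\log\Gamma)^{d+1}}\varepsilon^{1/2}\Big)^J\le e^{-J},
$$

once $A_*$ is large. The sum of $e^{-J}+e^{-m}$ over all pairs $(z,m)$ tends to zero. □

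**Theorem 3** *Let $\sigma\asymp l^{-\beta}$ with $0<\beta<1/d$. With probability tending to one, at least $cF_0$ weights lie in $(\varepsilon_0,1-\varepsilon_0)$. In particular,*

$$\#\mathrm{FSV}\ge c\min\big(\sigma^{-4d/3},\,l/\log l\big).$$

**Proof.** The balls of Lemma 8 cover a set of volume at least $c\sigma^{-d}$. Vitali's covering lemma gives a disjoint subfamily with $\sum m(z)^{d/2}\ge c\sigma^{-d}$. The number of such weights in these balls is at least

$$c\sum m(z)^d\ge c\,m_0^{d/2}\sigma^{-d}\asymp F_0. \qquad\square$$

## 5 The Relation Between ν and the Two Fractions

Let $\Delta=\sum_i\min(a_i,1-a_i)$. Since $\sum_ia_i=\nu l$,

$$
\Delta\le\#\mathrm{SV}-\nu l\le Z,\qquad\Delta\le\nu l-\#\mathrm{ME}\le Z. \tag{5.1}
$$

One range of widths remains to be treated.

**Lemma 9** *If $n\not\to\infty$, then $P(\Delta\ge cl)\ge3/4$ along a subsequence.*

**Proof.** Pass to a subsequence with $n\to n_0<\infty$, and measure lengths in units of $\sigma$. Put

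$$R_y=(2\pi)^{d/2}nr_y,\qquad s_i=\sum_{j\ne i}e^{-|x_i-x_j|^2/2}.$$

Then $Es_i\lesssim n$. By (1.1), $a_i$ is within $s_i$ of the projection of $R_{y_i}$ onto $[0,1]$.

If $n_0=0$, the average of the $s_i$ tends to zero in probability. The class constraints then force these projections to tend to $\nu_y/\int p_y\in(0,1)$, which proves the claim.

Now let $n_0>0$. With probability tending to one, at least $cl$ points of each class have $a_i<1$, and they satisfy $R_y\le1+s_i$. By Markov's inequality there is an $A_1\ge1$ with $\max_yR_y\le A_1$ with probability at least $0.9$.

For a lower bound on the thresholds, return briefly to the notation of Section 2. Since $\nu>2R^*$, there is a continuous, compactly supported $f$ with $|f|\le1$ and $E(1-y_1f(x_1))<\nu$. With probability tending to one,

$$
\langle u,f\rangle=\int f\,d\mu+o(1)\ge\nu-\frac1l\sum_i(1-y_if(x_i))+o(1)\ge c .
$$

Hence $\sum_y\nu_yr_y\ge\int w\,d\mu=\|u\|_2^2\ge c$. Thus some class has $R_y\ge c_2$, for a constant $c_2>0$.

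Put $\theta=1/(2A_1)$ and $j=\lceil A_1\rceil+1$. Fix a small $\eta$, then a large $H$, and tile the rescaled space by cubes of side $H$. A *cluster* is a group of $j$ points of one class within $\eta$ of a prescribed location. We consider two kinds of cubes for each class:

- those containing one cluster at the center and no other point;
- those containing one cluster at the center, a second at a prescribed location at distance $\sqrt{2\log(1/\theta)}$, and no other point.

The contents of any two cubes are asymptotically independent Poisson samples. By Chebyshev's inequality, the number of cubes of each kind and class is $1+o(1)$ times its mean, in probability. This mean is at least $cl$.

Call such a cube *spoiled* if the kernel values from outside points sum to more than $\eta$ at one of its points. Given the contents of the cube, this has probability at most $0.01$ when $H$ is large. By Markov's inequality, with probability at least $0.9$ there are $cl$ unspoiled cubes of every kind and class.

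Take a class with $c_2\le R_y\le A_1$. In an unspoiled cube of the first kind, (1.1) shows that the cluster has total weight $R_y+O(j\eta)$. In the second kind, each total is within $O(j\eta)$ of the projection onto $[0,j]$ of $R_y$ minus $\theta$ times the other total. As $\theta\le1/2$, both totals equal $R_y/(1+\theta)+O(j\eta)$.

The numbers $R_y$ and $R_y/(1+\theta)$ differ by an amount in $[c_2\theta/2,1/2]$. One of them is therefore at least $c_2\theta/4$ from every integer. For small $\eta$, each unspoiled cube of the corresponding kind contributes at least $c_2\theta/8$ to $\Delta$. □

We can now state the main theorem.

**Theorem 4** *Under Assumption 1, the following hold for both the ν-SVM and the one-class SVM.*

1. *$\#\mathrm{SV}/l\to\nu$ in probability if and only if $n=l\sigma^d\to\infty$. The same is true of $\#\mathrm{ME}/l$. When $n\to\infty$, both differ from $\nu$ by $O_P\big((\log\log n)^{d+1}/\log n\big)$.*

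2. *Let $\sigma\asymp l^{-\beta}$ with $3/(4d)\le\beta<1/d$. With probability tending to one,*
$$
\frac c{\log l}\le\frac{\#\mathrm{FSV}}l\le\frac{\#\mathrm{SV}-\#\mathrm{ME}}l,
$$
*and the right side is $O_P\big((\log\log l)^{d+1}/\log l\big)$. Moreover, with probability tending to one, each of the two fractions differs from $\nu$ by at least $\exp(-A(\log\log l)^{d+1})$. Neither converges at a polynomial rate.*

**Proof.** If $n\to\infty$, Theorem 1 shows that the event $\mathcal R$ of Theorem 2, with $r_0=\min_yt_y/2$, has probability tending to one. The upper bounds follow from Markov's inequality, (1.2) and (5.1). Necessity follows from Lemma 9 and (5.1).

For $\beta\ge3/(4d)$ we have $F_0=l/\log l$ for large $l$. Theorem 3 gives $\#\mathrm{FSV}\ge cl/\log l$ and $\Delta\ge c\,\varepsilon_0l/\log l$. Now apply (5.1). □

The one-class SVM *rejects* a new point $x$ when $w(x)<r_+$. We return to the original units and write $p=p_+$, so that $t=t_+$ solves $\int\min(p,t)=\nu$. The leave-one-out argument (Vapnik 1998) transfers our results to new points.

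**Theorem 5** *Consider the one-class SVM under Assumption 1. Let $x$ be an independent point with density $p$. Probabilities are taken over both $x$ and the training data.*

1. *$P(x\text{ is rejected})\to\nu$ if and only if $n\to\infty$. In that case the difference is $O\big((\log\log n)^{d+1}/\log n\big)$.*
2. *If $\sigma\asymp l^{-\beta}$ with $3/(4d)\le\beta<1/d$, then for large $l$,*
$$P(x\text{ is rejected})\ge\nu+\exp\big(-A(\log\log l)^{d+1}\big).$$
3. *If $n\to\infty$, then for every Borel set $S$,*
$$
P(x\in S\text{ and }x\text{ is rejected})\to\int_S\min(p,t).
$$
*Consequently, there is no fixed set whose symmetric difference with the rejection region has $p$-measure tending to zero in probability.*

**Proof.** Add $x_{l+1}=x$ to the sample. Let $a'$ solve (D) on the $l+1$ points, with the same width and the same total weight $\nu l$.

If $x$ is accepted, then $(a,0)$ satisfies the KKT condition, so $a'_{l+1}=0$ by uniqueness. Suppose instead that $x$ is rejected and $a'_{l+1}=0$. Then $a'=(a,0)$, and $l+1$ is the unique minimizer of $w(x_i)$ among the indices with $a'_i<1$. By exchangeability this has probability at most $1/(l+1)$. Hence

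$$
P(x\in S,\ x\text{ rejected})=\frac1{l+1}E\sum_{x_i\in S}a_i'+\frac1{l+1}E\sum_{x_i\in S,\ a_i'>0}(1-a_i')+O(1/l). \tag{5.2}
$$

For $S=[0,1]^d$, the first term is $\nu+O(1/l)$. The sum in the second term lies between the values of $\Delta$ and $Z$ for the enlarged problem.

In any one-class problem with small $\sigma$, the function $u$ has mass at least $\nu/2$ on $[-1,2]^d$. Thus $\nu r_+\ge\|u\|_2^2\ge c$ always holds, and Theorem 2 bounds $EZ$ itself. Parts 1 and 2 follow from Theorem 2, Lemma 9 and Theorem 3.

For part 3, the second term of (5.2) tends to zero. The first tends to $\int_S\min(p,t)$ by Theorem 1 and bounded convergence. Convergence of the rejection region to a set $T$ would imply $p1_T=\min(p,t)$ almost everywhere. This is impossible on $\{p>t\}$, which has positive volume. □

## 6 Discussions and Conclusions

Under Assumption 1, the parameter $\nu$ keeps its asymptotic meaning exactly when $l\sigma^d\to\infty$. Over the range $3/(4d)\le\beta<1/d$, however, the gap between the two fractions closes only logarithmically. This range contains standard widths: $\sigma=l^{-1/(2s+d)}$, the usual choice for smoothness $s$, belongs to it whenever $d\ge6s$. The logarithm comes from the largest holes of a random sample. Optimality flattens $w$ as far as these holes permit, and each resolved oscillation needs free variables.

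Chang and Lin (2001) observed many free variables for small $\nu$. Theorem 3 shows that narrowing the kernel also produces them, for every admissible $\nu$ and even without label noise. We do not derive a bound on decomposition iterations from this count.

For the one-class SVM with $l\sigma^d\to\infty$, Theorem 5 gives the intended total false alarm rate. The alarms are not confined to the region of low density: their limiting local frequency is $\min(1,t/p(x))$, which is positive even at a mode. With its own threshold, the machine therefore does not consistently estimate a density level set in this regime. This is compatible with Vert and Vert (2006), whose level set estimator uses a threshold below the truncation level.

Several questions are left open. The bounds on the gap in Theorem 4 differ by a power of $\log\log l$, and the lower bound for each fraction separately is weaker than the one for their gap. The range $\nu\le2R^*$ is not treated. For $\beta<3/(4d)$, our bounds place the exponent of $l$ in $\#\mathrm{FSV}$ between $4d\beta/3$ and $\min(2d\beta,1)$, and we have not closed this interval. We conjecture that the lower value is correct. The same exponent $4/3$ was predicted by Abbott and Machta (2019) for the number of atoms in a related one-dimensional problem, the capacity of a Gaussian channel with bounded input.
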